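# Is a Rank-One Solution Enough? Exact Rates for the Bundle-based Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle-based augmented Lagrangian algorithm (BALA) of Liao and Zheng can solve a semidefinite program (SDP) using one eigenvector and one minimization over a triangle per iteration. It is expected to converge linearly when the SDP has a rank-one solution. The existing proof needs a unique dual solution, and otherwise the known rate for the dual gap is $O(1/k)$. We show that the exact worst-case rate under strict complementarity is $\Theta(1/k^2)$, for every penalty and descent parameter. The rate becomes linear when the limit of the dual iterates is itself strictly complementary. The same bounds hold for the line-segment version of BALA whenever the dual function grows quadratically and is smooth at *one* of its minimizers. For rank two, the rate $1/k$ cannot be improved by any fixed number of current eigenvectors.

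## 1 Introduction

This paper concerns the convex program
$$
p^\star=\min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\Omega\},\tag{P}
$$
where $\Omega$ is compact and convex and $\mathcal A$ is a linear map into $\mathbb R^m$. Slater's condition is assumed in the form $b\in\operatorname{int}(\mathcal A\Omega)$.

**Applications.** Our main case is the trace-bounded SDP, with cost matrix $C$ and
$$
\Omega=\{X\in\mathbb S^n_+:\operatorname{tr}X\le a\},\qquad n\ge2. \tag{1}
$$
Exact relaxations of phase retrieval, rank-one matrix completion and polynomial optimization have rank-one solutions. They typically have many more constraints than rows, $m\gg n$.

**The bundle-based augmented Lagrangian algorithm.** BALA [1] minimizes the augmented Lagrangian over a small set $\Omega_k\subseteq\Omega$, such as a segment or a triangle. Liao and Zheng prove linear convergence when the dual function grows quadratically and its model is *quadratically close* to it. From this they infer linear convergence on SDPs with rank-one solutions [1, Section 4.3].

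The result behind that inference [3, Theorem 3.2] requires every optimal dual slack matrix to have rank $n-1$. By Lemma 1 below, this is impossible when $m>n$. For example, the matrix completion experiment in [1] has $n=500$ and $m=12414$. We therefore ask:

> *How much does a rank-one solution speed up BALA when the dual solution is not unique?*

**Related works.** On SDPs, BALA is a form of the spectral bundle method [2]. The closest work is by Ding and Grimmer [3]. Under strict complementarity, they prove that $O(1/\epsilon)$ iterations bring the dual gap and the squared primal residual below $\epsilon$. They also observe numerically that using as many eigenvectors as the primal rank gives fast convergence, even with several dual solutions.

General rates for proximal bundle methods appear in [4, 5]. Faster rates are known under Hölder smoothness [6], and under piecewise smoothness when enough cuts are stored [7]. We assume neither.

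The null steps of BALA are Frank–Wolfe steps. Frank–Wolfe has rate $O(1/k^2)$ when both the objective and the set are strongly convex [8]; see [9] for a local version. The set (1) is not curved in this sense, since flat faces pass through each rank-one matrix. Linear rates over such sets are known under an eigengap of the optimal gradient [10], or with added away and pairwise steps [11].

Our two SDP lower bounds embed known planar Frank–Wolfe orbits into BALA. These are the slow orbits on a disc found by Halbey et al. [12] and the classical zigzag of [13].

**Our contributions.** We answer the question without modifying the algorithm. The table gives iteration counts for dual accuracy $\epsilon$ under strict complementarity.

| SDP and bundle | Known [3] | This paper |
|---|---|---|
| Rank one, unique dual solution, one eigenvector | $O(\log\frac1\epsilon)$, restricted parameters | $O(\log\frac1\epsilon)$, all parameters |
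| Rank one, any dual solution set, one eigenvector | $O(\epsilon^{-1})$ | $\Theta(\epsilon^{-1/2})$ |
| Rank two, any fixed number $r\ge2$ of current eigenvectors | $O(\epsilon^{-1})$ | $\Omega(\epsilon^{-1})$ |

The main new tool is a count of null steps (Lemmas 3 and 4). It uses a strictly complementary dual solution that the iterates need not approach. The count also applies to the line segment on a general set $\Omega$. In that setting, we give an example on which the rate is exactly $1/k^2$ from an open set of starting points.

**Paper organization.** Section 2 recalls BALA and states the assumptions. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 BALA and its smallest bundles

Define
$$
s(x)=\mathcal Ax-b,\qquad \ell_x(y)=\langle s(x),y\rangle-\langle c,x\rangle,\qquad g(y)=\max_{x\in\Omega}\ell_x(y).
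$$
The dual problem is to minimize $g$. Its value is $g^\star=-p^\star$, and we denote its solution set by $\Omega_{\rm D}$. Slater's condition makes the sublevel sets of $g$ compact. The augmented Lagrangian is $\mathcal L_\rho(x,y)=-\ell_x(y)+\frac\rho2\|s(x)\|^2$.

Fix $\rho>0$, $\beta\in(0,1)$, a point $y_1$, and a nonempty closed convex set $\Omega_1\subseteq\Omega$. Iteration $k$ of BALA computes
$$
w_{k+1}\in\operatorname*{argmin}_{x\in\Omega_k}\mathcal L_\rho(x,y_k),\qquad z_{k+1}=y_k-\rho\,s(w_{k+1}).
$$
The optimality condition of this subproblem is
$$
\ell_x(z_{k+1})\le\ell_{w_{k+1}}(z_{k+1})\qquad\text{for all }x\in\Omega_k.\tag{2}
$$
The iteration is a *descent step*, with $y_{k+1}=z_{k+1}$, if
$$
g(y_k)-g(z_{k+1})\ge\beta\big(g(y_k)-\ell_{w_{k+1}}(z_{k+1})\big).\tag{3}
$$
Otherwise it is a *null step*, and $y_{k+1}=y_k$. The right side of (3) is nonnegative, so $g(y_k)$ never increases and $\{y_k\}$ is bounded.

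For $k\ge2$ we use one of two bundles from [1].

- The **segment** is $\Omega_k=\operatorname{conv}\{v_k,w_k\}$, where $v_k\in\Omega$ satisfies $\ell_{v_k}(z_k)=g(z_k)$.
- For (1), the **spectral bundle** is $\Omega_k=\{\eta w_k+P_kSP_k^{\mathsf T}:\eta\ge0,\ S\in\mathbb S^r_+\}\cap\Omega$. The columns of $P_k$ are $r$ leading orthonormal eigenvectors of $\mathcal A^*z_k-C$. For $r=1$ we call it the **triangle**.

The spectral bundle is the construction of [1, Appendix F] with no past eigenvectors. We measure the error by
$$
\mathcal E_k=\max\big\{g(y_k)-g^\star,\ \|\mathcal Aw_{k+1}-b\|^2,\ |\langle c,w_{k+1}\rangle-p^\star|^2\big\}.
$$

### 2.2 Rank-one solutions and dual degeneracy

Let $Z(y)=C-\mathcal A^*y$, and let $\sigma(y)$ be its second smallest eigenvalue.

**Assumption 1 (Rank one).** The set $\Omega$ is (1), $b\ne0$, and BALA uses the triangle. There are a solution $X^\star=\tau uu^{\mathsf T}$, with $\|u\|=1$ and $0<\tau<a$, and a point $\bar y$ with $Z(\bar y)\succeq0$ and $\ker Z(\bar y)=\operatorname{span}\{u\}$.

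We say that $g$ has *quadratic growth* if, on each bounded set, $g(y)-g^\star\ge\frac\alpha2\operatorname{dist}^2(y,\Omega_{\rm D})$ for some $\alpha>0$.

**Lemma 1.** *Under Assumption 1, $g$ has quadratic growth and*
$$
\Omega_{\rm D}=\{y:Z(y)\succeq0,\ Z(y)u=0\}.
$$
*This set has dimension at least $m-n$. Unless it is a singleton, it contains a point with $\sigma(y)=0$.*

These facts are standard [3, 14]; Appendix A.1 gives a short proof. The counterpart of Assumption 1 for a general set is the following.

**Assumption 2 (One smooth minimizer).** BALA uses the segment, $g$ has quadratic growth, and there are $\bar y\in\Omega_{\rm D}$ and $L>0$ with
$$
g(y)\le g^\star+\tfrac L2\|y-\bar y\|^2\qquad\text{for all }y.\tag{4}
$$

Under Assumption 1 we set $t=\tau/a$ and $L=t^2a\|\mathcal A\|^2/\sigma(\bar y)$. Under Assumption 2 we set $t=1$.

## 3 Convergence Guarantees of BALA

Throughout this section, Assumption 1 or Assumption 2 holds. Unspecified constants depend only on the problem, $\rho$, $\beta$, and a bound on $\|y_1\|$.

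### 3.1 Progress of null steps

We track the quantities
$$
h_k=g(y_k)-g^\star,\qquad \Delta_k=g(y_k)+\mathcal L_\rho(w_{k+1},y_k),\qquad G_k=g(z_{k+1})-\ell_{w_{k+1}}(z_{k+1}).
$$
We also use the affine function $e(x)=g^\star-\ell_x(\bar y)$, which is nonnegative on $\Omega$. Under Assumption 1 it is the complementarity error $e(X)=\langle Z(\bar y),X\rangle$.

**Lemma 2 (Basic estimates).** *Let $M=\operatorname{diam}(\mathcal A\Omega)$. There is $\nu>0$ such that:*

1. *At every step, $\nu h_k\le\Delta_k$, $\ \frac\rho2\|s(w_{k+1})\|^2\le\Delta_k$, and*
$$e(w_{k+1})\le\Delta_k+\|y_k-\bar y\|\sqrt{2\Delta_k/\rho}.$$
2. *At a descent step, $h_{k+1}\le h_k-\beta\Delta_k$ and $\Delta_{k+1}\le3\Delta_k$.*
3. *At a null step, $G_k>(1-\beta)\Delta_k$ and $\Delta_k-\Delta_{k+1}\ge\frac12\min\{G_k,\,G_k^2/(\rho M^2)\}$.*

Estimates of this kind are standard [4, 5, 7]. They allow $O(1/\Delta_k)$ null steps before $\Delta_k$ halves, because each new point may enter the bundle with a tiny weight.

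Our observation is that a new point gets a tiny weight only if its value of $e$ is correspondingly large. Each such step therefore adds at least order $\Delta_k$ to $e(w)$. By Lemma 2, $e(w)$ never exceeds order $\sqrt{\Delta_k}$, which limits the number of these steps.

**Lemma 3 (One null step).** *There are $K\ge1$ and $\bar\Delta>0$ with the following property. If step $k\ge2$ is null and $\Delta_k\le\bar\Delta$, then some $\gamma_k\in[0,1]$ satisfies*
$$
\Delta_k-\Delta_{k+1}\ge\tfrac{1-\beta}2\,\gamma_k\Delta_k,\tag{5}
$$
$$
\tfrac{t^2(1-\beta)}{16}\,\Delta_k\le\gamma_k\Delta_k+\rho L\big[e(w_{k+2})-(1-K\gamma_k)\,e(w_{k+1})\big].\tag{6}
$$

**Lemma 4 (Number of null steps).** *Let $k\ge2$ and $\Delta_k>0$. Suppose that steps $j=k,\dots,k+N-1$ are null and satisfy $\Delta_j>\Delta_k/2$. Then*
$$
N\le\mu_0\Big(1+L+\frac{L\,\|y_k-\bar y\|}{\sqrt{\Delta_k}}\Big).
$$
*The same constant $\mu_0$ works for every admissible pair $(\bar y,L)$.*

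The three lemmas are proved in Appendices A.2–A.4.

### 3.2 Sublinear and linear convergence

**Theorem 1 (Sublinear convergence).** *For every $\rho>0$ and $\beta\in(0,1)$, there is $\mu>0$ such that $\mathcal E_k\le\mu/k^2$ for all $k\ge1$.*

If the limit of the iterates can serve as $\bar y$, the last term in Lemma 4 stays bounded. This gives a linear rate.

**Theorem 2 (Linear convergence).** *The iterates $y_k$ converge to some $y_\infty\in\Omega_{\rm D}$. Under Assumption 1, there is $\mu>0$ such that*
$$
\mathcal E_k\le\mu\exp\big(-\sigma(y_\infty)\,k/\mu\big).
$$
*Under Assumption 2, $\mathcal E_k$ converges linearly if (4) holds at $y_\infty$ for some $L$.*

Both proofs are in Appendix A.5.

**Remark (Comparison with Frank–Wolfe).** Take $c=0$, $b\in\mathcal A\Omega$ and $y_1=0$. Then $y_k=0$ for all $k$, and BALA with the segment is Frank–Wolfe with exact line search for $\|\mathcal Ax-b\|^2$.

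Suppose $\mathcal A\Omega$ lies in a ball with center $o$ and with $b$ on its boundary. Then (4) holds with $\bar y=b-o$ and $L=1$. Our proof uses Slater's condition and quadratic growth only to control $y_k$ and $h_k$, which vanish here. It therefore gives the rate $O(1/k^2)$. For this problem, one enclosing ball replaces the strong convexity of the set assumed in [8].

## 4 Lower Bounds for BALA

### 4.1 A rank-one SDP

Consider the following SDP, with $n=m=3$ and $a=2$:
$$
\min\ X_{33}\quad\text{subject to}\quad X_{11}+X_{22}=1,\quad 2X_{12}=0,\quad 2X_{22}-X_{33}=0,\quad X\in\Omega.\tag{7}
$$
The map $\mathcal A$ is onto and $\operatorname{diag}(\frac34,\frac14,\frac12)$ is strictly feasible. Assumption 1 holds with $X^\star=\operatorname{diag}(1,0,0)$ and $\bar y=(0,0,-\frac12)$, for which $Z(\bar y)=\operatorname{diag}(0,1,\frac12)$.

**Theorem 3 (The exponent is exact).** *Fix any $\rho>0$ and $\beta\in(0,1)$. There are $\Omega_1$ and $\mu>0$ such that BALA with the triangle, applied to (7) from $y_1=(\epsilon,0,0)$, satisfies the following.*

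1. *If $\epsilon=0$, then $\|\mathcal Aw_{k+1}-b\|\ge\mu/k$ for all $k$.*
2. *If $0<\epsilon\le\rho/2$, then $g(y_k)-g^\star=\epsilon$ for all $k\le\mu\epsilon^{-1/2}$.*

The proof is in Appendix B.2. Thus a unique, strictly complementary rank-one solution does not imply linear convergence. The conditional result [1, Theorem 6] is not contradicted, since it assumes quadratic closeness.

### 4.2 Slow convergence from an open set

Theorem 3 uses a special initial bundle, and its dual start depends on $\epsilon$. Under Assumption 2, neither restriction is needed. Let $\Gamma=\operatorname{conv}\{(\xi,\xi^2,\xi^4):|\xi|\le1\}$, and consider
$$
\min\ m_4\quad\text{subject to}\quad m_1=m_2=0,\quad (m_1,m_2,m_4)\in\Omega=\operatorname{conv}\big(\Gamma\cup\{(0,-1,1)\}\big).\tag{8}
$$

**Theorem 4 (An open set of slow starts).** *Problem (8), solved with the segment, satisfies Slater's condition and Assumption 2. Let $\beta\in(0,1)$ and $0<\rho\le\beta^{3/2}/16$, and let each $v_k$ be an extreme point of $\Omega$. There is a nonempty open set of pairs $(y_1,x_1)$ such that the run with $\Omega_1=\{x_1\}$ satisfies, for some $\mu>0$ and all $k$,*
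$$
g(y_k)-g^\star\ge\mu/k^2,\qquad\|\mathcal Aw_{k+1}-b\|\ge\mu/k.
$$

Here the dual iterates are attracted to an endpoint of $\Omega_{\rm D}$ at which (4) fails. The proof is in Appendix C.

### 4.3 Rank two

One might expect Theorem 1 to extend to higher rank once $r$ is at least the rank of the solution. It does not.

**Theorem 5 (No gain for rank two).** *For every $r\ge2$, there is an SDP that satisfies Slater's condition and has a unique, strictly complementary solution of rank two, with the following property. For any $\rho$ and $\beta$, there are $\Omega_1$ and $\mu>0$ such that BALA with the spectral bundle of size $r$, started from $y_1=(\epsilon,0,\dots,0)$, satisfies:*

1. *If $\epsilon=0$, then $\|\mathcal Aw_{k+1}-b\|^2\ge\mu/k$ for all $k$.*
2. *If $0<\epsilon\le\rho/2$, then $g(y_k)-g^\star=\epsilon$ for all $k\le\mu/\epsilon$.*

This matches the upper bound of [3, Theorem 3.1]. In the example (Appendix B.3), $r-1$ of the $r$ leading eigenvectors receive no weight at any step.

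## 5 Conclusion

A strictly complementary rank-one solution improves the worst-case rate of BALA from $1/k$ to exactly $1/k^2$. Strict complementarity of the dual limit gives a linear rate. For rank two there is no worst-case improvement.

Three questions remain open.

- We do not know whether the dual gap on a trace-bounded rank-one SDP can be of order $1/k^2$ from an open set of starts.
- Our results do not cover bundles that keep past eigenvectors.
- Section 5 of [1] writes the triangle as $\operatorname{conv}\{0,v_k,w_k\}$, without rescaling $w_k$. Theorem 3 also holds for that set, but we have proved Theorem 1 only for the rescaled triangle.

# Appendix

Appendix A proves the upper bounds. Appendix B proves the two SDP lower bounds, and Appendix C proves Theorem 4.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

Put $\lambda=\max\{0,-\lambda_{\min}(Z(y))\}$ and $Y=Z(y)+\lambda I\succeq0$. Since $g(y)=a\lambda-\langle b,y\rangle$ and $g^\star=-\langle C,X^\star\rangle$,
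$$
h:=g(y)-g^\star=\tau\,u^{\mathsf T}Yu+(a-\tau)\lambda .
$$
Both terms are nonnegative, which gives the formula for $\Omega_{\rm D}$.

The affine set $\mathcal H=\{y:Z(y)u=0\}$ has dimension at least $m-n$. Every dual solution with $\sigma>0$, including $\bar y$, is interior to $\Omega_{\rm D}$ relative to $\mathcal H$. Hence $\dim\Omega_{\rm D}=\dim\mathcal H$. If this dimension is positive, the compact set $\Omega_{\rm D}$ has a relative boundary point, and $\sigma=0$ there.

Now let $y$ range over a bounded set. Then $\lambda=O(h)$ and $\|Yu\|^2\le\|Y\|\,u^{\mathsf T}Yu=O(h)$. So $\|Z(y)u\|=O(\sqrt h)$, and the projection $y'$ of $y$ onto $\mathcal H$ satisfies $\|y-y'\|=O(\sqrt h)$. It follows that $Z(y')\succeq-\delta(I-uu^{\mathsf T})$ with $0\le\delta=O(\sqrt h)$.

Since $Z(\bar y)\succeq\sigma(\bar y)(I-uu^{\mathsf T})$, the point $(\sigma(\bar y)y'+\delta\bar y)/(\sigma(\bar y)+\delta)$ lies in $\Omega_{\rm D}$. It is within $O(\sqrt h)$ of $y$. ∎

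### A.2 Proof of Lemma 2

Write $w=w_{k+1}$ and $z=z_{k+1}$. By definition,
$$
\Delta_k=[g(y_k)-\ell_w(y_k)]+\tfrac\rho2\|s(w)\|^2,
$$
and both terms are nonnegative. Completing squares gives, for all $x$ and $y$,
$$
\mathcal L_\rho(x,y_k)=\mathcal L_\rho(w,y_k)-[\ell_x(z)-\ell_w(z)]+\tfrac\rho2\|s(x)-s(w)\|^2,\tag{9}
$$
$$
\Delta_k\ge g(y_k)-g(y)-\tfrac1{2\rho}\|y-y_k\|^2.\tag{10}
$$

*Part 1.* In (10), let $y$ lie a fraction $\theta=\min\{1,\alpha\rho/2\}$ of the way from $y_k$ to its projection onto $\Omega_{\rm D}$. Then
$$
\Delta_k\ge\theta h_k-\theta^2h_k/(\alpha\rho)\ge\theta h_k/2.
$$
The bound on $s(w)$ is immediate. The bound on $e(w)$ follows from
$$
e(w)=g^\star-\ell_w(y_k)+\langle s(w),y_k-\bar y\rangle .
$$

*Part 2.* The predicted decrease $d=g(y_k)-\ell_w(z)$ equals $\Delta_k+\frac\rho2\|s(w)\|^2$, so $\Delta_k\le d\le2\Delta_k$. A descent step has $h_k-h_{k+1}\ge\beta d$, or equivalently $G_k\le(1-\beta)d$. Since $w\in\Omega_{k+1}$,
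$$
\Delta_{k+1}\le G_k+\tfrac\rho2\|s(w)\|^2\le3\Delta_k.
$$

*Part 3.* A null step has $G_k>(1-\beta)d$. The set $\Omega_{k+1}$ contains $w$ and a point $v$ with $\ell_v(z)=g(z)$. Apply (9) to $x=w+\gamma(v-w)$ with $\gamma=\min\{1,G_k/(\rho M^2)\}$. ∎

### A.3 Proof of Lemma 3

Write $w,z,w^+,z^+$ for $w_{k+1},z_{k+1},w_{k+2},z_{k+2}$. Put $G=G_k>0$ and $D=s(w^+)-s(w)$. As step $k$ is null, $z^+=z-\rho D$.

We first find $v\in\Omega$, $\eta\ge0$ and $\gamma\in[0,1]$ such that $w^+=\eta w+\gamma v$, $\ tv\in\Omega_{k+1}$, and
$$
\ell_{w^+}(z)-\ell_w(z)=\gamma G,\qquad \ell_{tv}(z)-\ell_w(z)=tG,\tag{11}
$$
$$
\|s(tv)\|^2\le2L\,e(v),\qquad e(w^+)=\eta\,e(w)+\gamma\,e(v),\qquad \eta\ge1-K\gamma.\tag{12}
$$

*Under Assumption 2.* Take $v=v_{k+1}$, $\eta=1-\gamma$ and $K=\bar\Delta=1$. Only the first relation in (12) needs proof. Evaluate $\ell_v\le g$ and (4) at $\bar y+s(v)/L$. This gives
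$$
-e(v)+\|s(v)\|^2/L\le\|s(v)\|^2/(2L),
$$
as required.

*Under Assumption 1.* A matrix in $\Omega$ with $e=0$ is a multiple of $uu^{\mathsf T}$. Since $b\ne0$, the only point of $\Omega$ with $e=0$ and $s=0$ is $X^\star$. By compactness and Lemma 2(1), there is $\bar\Delta>0$ such that
$$
\Delta_j\le\bar\Delta\quad\Longrightarrow\quad\operatorname{tr}w_{j+1}<a\ \text{ and }\ \|\mathcal Aw_{j+1}\|\ge\|b\|/2.\tag{13}
$$
This applies to both $w$ and $w^+$, since $\Delta_{k+1}\le\Delta_k$.

Let $H=\mathcal A^*z-C$, so that $\ell_X(z)=\langle H,X\rangle-\langle b,z\rangle$. The points $(1\pm\delta)w$ lie in $\Omega_k$ for small $\delta$, so (2) gives $\langle H,w\rangle=0$. Hence $G=a\max\{\lambda_{\max}(H),0\}$. Since $G>0$, we have $G=\langle H,v\rangle$ for $v=aP_{k+1}P_{k+1}^{\mathsf T}$. Writing $w^+=\eta w+\gamma v$ now gives (11), and the trace bound gives $\gamma\le1$.

Put $\chi=1-\langle u,P_{k+1}\rangle^2$. Then
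$$
\|s(tv)\|^2\le\|\mathcal A\|^2\|tv-X^\star\|_F^2=2\tau^2\|\mathcal A\|^2\chi,\qquad e(v)\ge a\,\sigma(\bar y)\chi .
$$
This proves the first relation in (12). The second holds because $e$ is linear.

For the third, apply (2) at iteration $k+1$ to $w^++\delta w$ with small $\delta>0$. We obtain $\langle H-\rho\mathcal A^*D,w\rangle\le0$, that is, $\langle D,\mathcal Aw\rangle\ge0$. As $D=(\eta-1)\mathcal Aw+\gamma\mathcal Av$,
$$
1-\eta\le\gamma\,\|\mathcal Av\|/\|\mathcal Aw\|\le K\gamma,\qquad K=2a\|\mathcal A\|/\|b\|.
$$

*Proof of (5).* Apply (2) at iteration $k+1$ to $x=w$. By (11), this gives $\rho\|D\|^2\le\gamma G$. By (9),
$$
\Delta_k-\Delta_{k+1}=\gamma G-\tfrac\rho2\|D\|^2\ge\gamma G/2 .
$$
Since $G>(1-\beta)\Delta_k$, (5) holds with $\gamma_k=\gamma$.

*Proof of (6).* Apply (2) at iteration $k+1$ to $x=tv$:
$$
(t-\gamma)G\le\rho\langle D,\,s(tv)-s(w^+)\rangle\le\sqrt{\rho\gamma G}\ \|s(tv)-s(w^+)\|.
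$$
Suppose $\gamma\le t/2$. Squaring, and using (12) and Lemma 2, gives
$$
t^2G/4\le\gamma\big(2\rho\|s(tv)\|^2+2\rho\|s(w^+)\|^2\big)\le4\gamma\big(\rho L\,e(v)+\Delta_k\big).
$$
Therefore
$$
\tfrac{t^2(1-\beta)}{16}\Delta_k\le\gamma\Delta_k+\rho L\,\gamma e(v).
$$
This inequality is trivial when $\gamma>t/2$. Finally, (12) gives $\gamma e(v)\le e(w^+)-(1-K\gamma)e(w)$. ∎

### A.4 Proof of Lemma 4

If $\Delta_k>\bar\Delta$, then by Lemma 2(3) each of the $N$ steps lowers $\Delta$ by a fixed fraction of $\Delta_k$. So $N$ is bounded by a constant.

Suppose $\Delta_k\le\bar\Delta$. Summing (5) over the $N$ steps gives $S:=\sum_j\gamma_j\le4/(1-\beta)$. For $k\le j\le k+N$, we have $y_j=y_k$ and $\Delta_j\le\Delta_k$. Lemma 2(1) then gives
$$
0\le e(w_{j+1})\le E:=\Delta_k+\|y_k-\bar y\|\sqrt{2\Delta_k/\rho}.
$$
Now sum (6). The differences of $e$ telescope, so
$$
N\,\frac{t^2(1-\beta)}{32}\,\Delta_k\le S\Delta_k+\rho L(1+KS)E .
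$$
Dividing by $\Delta_k$ proves the bound.

Neither $t$, $K$ nor the implication (13) refers to $\bar y$. Hence $\mu_0$ is unchanged if another admissible pair $(\bar y,L)$ is used. ∎

### A.5 Proofs of Theorems 1 and 2

Let $V_k=h_k+\frac\beta4\Delta_k$. By Lemma 2,
$$
\tfrac\beta4\Delta_k\le V_k\le(1+\nu^{-1})\Delta_k .
$$
The same lemma shows that $V_k$ never increases, and that a descent step lowers it by at least $\frac\beta2\Delta_k$. The identity $\langle c,w\rangle-p^\star=e(w)+\langle\bar y,s(w)\rangle$ and Lemma 2(1) give $\mathcal E_k=O(V_k)$. If $V_k$ vanishes it stays zero, so we need only consider indices with $V_k>0$.

Given $k\ge2$, take the largest $N\ge0$ that satisfies the hypothesis of Lemma 4. Then either $\Delta_{k+N}\le\Delta_k/2$, or step $k+N$ is a descent step with $\Delta_{k+N}>\Delta_k/2$. In both cases,
$$
V_{k+N+1}\le V_k-\tfrac\beta8\Delta_k\le\vartheta V_k,\qquad\vartheta=1-\frac{\beta\nu}{8(1+\nu)}.
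$$
The iterations thus split into blocks, each of which multiplies $V$ by at most $\vartheta$.

By Lemma 4, a block starting at $k$ has length $O(V_k^{-1/2})$. The blocks that start with $V_k>\epsilon$ therefore have total length $O(\epsilon^{-1/2})$, by a geometric sum. Hence $V_k=O(1/k^2)$, which proves Theorem 1.

A descent step $j$ has $\|y_{j+1}-y_j\|\le\sqrt{2\rho\Delta_j}$ and $V_{j+1}\le\vartheta V_j$. Summing over descent steps shows that $y_k$ converges, with
$$
\|y_k-y_\infty\|=O(\sqrt{V_k})=O(\sqrt{\Delta_k}).
$$
The limit is optimal because $h_k\to0$.

If $y_\infty$ is admissible with constant $L_\infty$, apply Lemma 4 with $\bar y=y_\infty$. Every block then has length $O(1+L_\infty)$, so convergence is linear. Under Assumption 1, $1+L_\infty=O(1/\sigma(y_\infty))$, because $\sigma$ is bounded on $\Omega_{\rm D}$. When $\sigma(y_\infty)=0$, the stated bound is trivial. This proves Theorem 2. ∎

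## B Proofs of the SDP Lower Bounds

### B.1 Reduction to the plane

Both examples have $b=\mathbf e_1$, $a=2$, $p^\star=0$ and $\operatorname{tr}X^\star=1$. In both, $y_1=\epsilon\mathbf e_1$ satisfies $g(y_1)=\epsilon$.

Put $\kappa=1+\epsilon/\rho\le\frac32$. On matrices of zero cost, $\mathcal L_\rho(X,y_1)$ equals $\frac\rho2\|\mathcal AX-\kappa\mathbf e_1\|^2$ up to a constant.

We say that a nonzero $X\succeq0$ has *position* $\mathbf p\in\mathbb R^2$ if it has zero cost and $\mathcal AX=\operatorname{tr}(X)\,(1,\mathbf p,0,\dots,0)$. Write $R=\|\mathbf p\|$. The best multiple of such an $X$ has trace $\omega=\kappa/(1+R^2)<2$. The squared distance from its image to $\kappa\mathbf e_1$ is $\kappa^2R^2/(1+R^2)$, which increases with $R$.

Consequently, minimizing over the cone spanned by matrices at positions $\mathbf p$ and $\mathbf q$ amounts to finding the least-norm point of the segment $[\mathbf p,\mathbf q]$.

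Suppose $y_k=y_1$, and $w_{k+1}$ is such a best multiple with $R\le1$. Then
$$
z_{k+1}=\rho\omega\,(R^2,-\mathbf p,0,\dots,0),\qquad g(z_{k+1})\ge\ell_{2X^\star}(z_{k+1})=\rho\omega R^2\ge\rho R^2/2.\tag{14}
$$
So step $k$ is null whenever $\rho R^2/2>\epsilon$. For $\epsilon=0$, we also have $\|s(w_{k+1})\|\ge R/2$.

Let $\Omega_1$ consist of the multiples in $\Omega$ of a matrix at position $\mathbf p_1$, and let $R_k$ be the norm of the $k$-th position. It remains to construct planar orbits with $R_k^{-1}=O(k)$ for Theorem 3, and with $R_k^{-2}=O(k)$ for Theorem 5.

### B.2 Proof of Theorem 3

In (7), the positions of matrices supported on the leading $2\times2$ block fill the unit disc centered at $(0,1)$. The rank-one matrices give its boundary.

Let $\mathbf p=R(-\sin\theta,\cos\theta)$ with $0<\theta<\pi/2$ and $R<\min\{\frac14,\frac1{2\rho}\}$. By (14), $\mathcal A^*z_{k+1}-C$ is block diagonal with a negative $(3,3)$ entry. A unit vector in the leading block whose outer product has position $\mathbf q$ has Rayleigh quotient $\rho\omega(R^2-\langle\mathbf p,\mathbf q\rangle)$. The leading eigenvector therefore corresponds to $\mathbf q=(\sin\theta,1-\cos\theta)$.

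Since $\langle\mathbf p,\mathbf q\rangle<0$, the next position is the foot of the perpendicular from $0$ to $[\mathbf p,\mathbf q]$. In the orthonormal basis $\mathbf p/R$, $(\cos\theta,\sin\theta)$, the vector $\mathbf q-\mathbf p$ has coordinates $(-(R+1-\cos\theta),\sin\theta)$. Up to the mirror symmetry of the disc, the update is thus
$$
R^+=R\cos\delta,\qquad\theta^+=|\delta-\theta|,\qquad\tan\delta=\frac{R+1-\cos\theta}{\sin\theta}.
$$
This is the Frank–Wolfe iteration studied in [12], where slow orbits of every finite length are constructed. For completeness, we construct an infinite one directly.

Put $x=\theta/\sqrt R$ and $J=[\frac23,1]$. As $R\to0$, uniformly for $x\in J$,
$$
\frac\delta{\sqrt R}\to\frac1x+\frac x2\le\frac{11}6,\qquad x^+\to\frac1x-\frac x2 .
$$
The second limit equals $\frac76$ at $x=\frac23$ and $\frac12$ at $x=1$. Fix $R_1<\min\{\frac14,\frac1{2\rho}\}$ so small that, for all $R\le R_1$:

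- $\delta\le2\sqrt R$ for all $x\in J$;
- $x^+>1$ at $x=\frac23$, and $x^+<\frac23$ at $x=1$.

Regard $(R_k,x_k)$ as a function of $x_1\in I_1:=J$. Suppose it is continuous on a compact interval $I_k$, and $x_k(I_k)=J$. Then $(R_{k+1},x_{k+1})$ is continuous on $I_k$, and $x_{k+1}$ takes values on both sides of $J$. So $x_{k+1}$ maps some compact subinterval $I_{k+1}$ exactly onto $J$.

Any $x_1\in\bigcap_kI_k$ gives $x_k\in J$ for all $k$. Then $R_{k+1}\ge R_k(1-2R_k)$, and hence $1/R_{k+1}\le1/R_k+4$. This proves Theorem 3.

Finally, consider the smaller set $\operatorname{conv}\{0,v,w\}$ mentioned in Section 5. If the new position is $(1-\gamma)\mathbf p+\gamma\mathbf q$, then
$$
w^+=\frac{\omega^+}\omega(1-\gamma)\,w+\frac{\omega^+\gamma}2\,v .
$$
Since $R^2-(R^+)^2=\gamma R(R+1-\cos\theta)$, the two coefficients sum to at most one exactly when $R(1-\cos\theta)\le1-\kappa/2$. This holds here, so the iterates are the same. ∎

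### B.3 Proof of Theorem 5

Take $n=2r+2$ and $\mathcal AX=\big(\sum_iX_{ii}\mathbf a_i,\ X_{12}\big)\in\mathbb R^5$. The vectors $\mathbf a_i\in\mathbb R^4$ are:

- $\mathbf a_1=(1,1,0,0)$, $\ \mathbf a_2=(1,-1,0,0)$ and $\mathbf a_3=(1,0,1,0)$;
- for $j=1,2$, a group of $r-1$ copies of $\frac12\mathbf a_j+\mathbf e_4$, called the *decoys* of $j$;
- $\mathbf a_n=(0,0,-1,-1)$.

The cost is $X_{nn}$. For $\bar y=-\frac13(\mathbf e_3+\mathbf e_4)$, we have $Z(\bar y)=\operatorname{diag}(0,0,\frac13,\dots,\frac13)$. Hence $X^\star=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$ is the unique solution, and it is strictly complementary.

The map $\mathcal A$ is onto. For small $\zeta>0$, a strictly feasible diagonal matrix has $X_{33}=X_{nn}=\zeta$, total weight $\zeta$ spread evenly over the decoys, and $X_{11}=X_{22}=\frac12-\frac34\zeta$. So Slater's condition holds.

Suppose the position is $\mathbf p=(1,T)/(1+T^2)$ with $T>\max\{1,2\rho\}$. Such a position is attained by a diagonal matrix supported on the first three indices, and we start from one. Put $\Lambda=\rho\omega R^2$. By (14), $\mathcal A^*z_{k+1}-C$ is diagonal, with entries:

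- $2\Lambda$ at index 2, and $\Lambda$ at its decoys;
- $0$ at index 1 and its decoys;
- $(1-T)\Lambda<0$ at index 3, and $T\Lambda-1<0$ at index $n$.

The $r$ leading eigenvectors thus span index 2 and its decoys, and the subproblem depends only on the diagonal weights there. Suppose the decoys carry weight. Move half of it to index 2 and delete the rest. This sets the fourth coordinate of $\mathcal AX$ to zero, leaves the other coordinates unchanged, and lowers the trace. So the minimizer puts no weight on the decoys.

The next position $\mathbf p^+$ is therefore the least-norm point of $[\mathbf p,\mathbf q]$ with $\mathbf q=(-1,0)$. It is interior to the segment because $\langle\mathbf p,\mathbf q\rangle<0$. Hence $\mathbf p^+/\|\mathbf p^+\|^2$ has inner product 1 with both $\mathbf p$ and $\mathbf q$. Solving gives
$$
\mathbf p^+=\frac{(-1,T^+)}{1+(T^+)^2},\qquad T^+=T+\frac2T.
$$
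The argument repeats with indices 1 and 2 exchanged. Since $R^{-2}=1+T^2$ and $(T^+)^2\le T^2+8$, we obtain $R_k^{-2}=O(k)$. ∎

## C Proof of Theorem 4

**The assumptions.** Write $y=(p,q)$. Then
$$
g(p,q)=\max\Big\{-1-q,\ \max_{|\xi|\le1}\,(p\xi+q\xi^2-\xi^4)\Big\},\qquad g^\star=0,\qquad\Omega_{\rm D}=\{0\}\times[-1,0].
$$
Slater's condition holds because $\mathcal A\Omega$ contains $(\pm1,1)$ and $(0,-1)$.

On a bounded set, choose $\xi=\delta p$ and, when $q>0$, also $\xi=\pm\sqrt{\delta q}$, with $\delta>0$ small and fixed. These choices bound $g$ below by multiples of $p^2$ and $\max\{q,0\}^2$. Together with $g\ge-1-q$, they give quadratic growth.

For $\bar y=(0,-\frac12)$, every generator $x$ of $\Omega$ satisfies $\|s(x)\|^2\le2e(x)$. Hence
$$
\ell_x(y)=\langle s(x),y-\bar y\rangle-e(x)\le\tfrac12\|y-\bar y\|^2,
$$
which is (4) with $L=1$.

**An invariant region.** Points of $\Gamma$ satisfy $m_1^2\le m_2$ and $m_2^2\le m_4$. For $0<q\le1$,
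$$
g(0,q)=q^2/4,\qquad g(p,q)\ge\max\{q^2/4,\ |p|\sqrt q\}.\tag{15}
$$
Let $Q=60/\beta$ and $0<q_1<\rho/(10Q)$. Write $y_k=(p_k,q_k)$ and $w_{k+1}=(m_1,m_2,m_4)$. We show by induction that:

- (a) $0<q_k\le q_1$ and $g(y_k)\le q_k^2$;
- (b) $\Delta_k\le6q_k^2/\beta$;
- (c) $w_{k+1}\in\Gamma$ and $m_2\ge q_k/3$;
- (d) $\rho|m_1|\le Qq_k^{3/2}$.

For $k=1$, take $y_1=(0,q_1)$ and $x_1=(0,q_1/2,q_1^2/4)\in\Gamma$. The bounds on $g$, $\Delta_1$, $m_2$ and $m_1$ then hold strictly. They persist for nearby pairs with $x_1\in\operatorname{int}\Gamma$, and these pairs form the required open set. Now assume (a)–(d) at step $k$.

*Step 1: consequences of (a)–(c).* By (15), $|p_k|\le q_k^{3/2}$. Write $m_4=\zeta^4q_k^2$ with $\zeta\ge0$. From $\Delta_k\ge m_4-q_km_2-p_km_1$, we get
$$
\zeta^4-\zeta^2-\zeta\le6/\beta.
$$
The left side is at least $\frac58\zeta^4$ when $\zeta\ge2$. Thus $m_4\le16q_k^2/\beta$ in all cases, and $\rho m_2\le\beta q_k/4$. The second coordinate $\hat q$ of $z_{k+1}$ therefore satisfies
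$$
(1-\beta/4)\,q_k\le\hat q\le q_k.\tag{16}
$$

*Step 2: (a) and (b) at $k+1$.* These are immediate after a null step. For a descent step, (10) with $y=(0,q_k)$ gives
$$
\Delta_k\ge g(y_k)-q_k^2/4-q_k^3/(2\rho)\ge g(y_k)-q_k^2/2 .
$$
By Lemma 2(2) and (16),
$$
g(y_{k+1})\le(1-\beta/2)\,q_k^2\le q_{k+1}^2,\qquad\Delta_{k+1}\le3\Delta_k\le3q_k^2/\beta\le6q_{k+1}^2/\beta .
$$
At a descent step we also have $\rho|m_1|=|p_k-p_{k+1}|\le2q_k^{3/2}$. So after either kind of step,
$$
\rho|m_1|\le Qq_{k+1}^{3/2}.\tag{17}
$$

*Step 3: (c) at $k+1$.* Since $\hat q>0$, we have $v_{k+1}=(\xi,\xi^2,\xi^4)$ for some $\xi$. By symmetry we may assume $\xi\ge0$. The first coordinate of $z_{k+1}$ is then nonnegative, and the polynomial being maximized increases on $[0,\sqrt{\hat q/2}]$. Hence $\xi^2\ge\hat q/2\ge3q_k/8$. This gives (c) for
$$
w_{k+2}=(1-\gamma)w_{k+1}+\gamma v_{k+1}=:(m_1^+,m_2^+,m_4^+).
$$
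By (d), $|m_1|\le\sqrt{q_k}/10$, and so $\xi-m_1\ge\sqrt{q_k}/2$.

*Step 4: (d) at $k+1$.* If $\gamma=0$, this is (17). Suppose $\gamma>0$, and write $z_{k+2}=(p^+,q^+)$. Step 1, applied at $k+1$, gives $0<q^+\le q_k$. Condition (2) gives $\ell_{v_{k+1}}(z_{k+2})\ge\ell_{w_{k+1}}(z_{k+2})$, that is,
$$
p^+(\xi-m_1)\ge\xi^4-q^+\xi^2+q^+m_2-m_4\ge-17q_k^2/\beta .
$$
Hence $p^+\ge-34q_k^{3/2}/\beta$, and
$$
\rho m_1\le\rho m_1^+=p_{k+1}-p^+\le35\,q_k^{3/2}/\beta\le Qq_{k+1}^{3/2}.
$$
Together with (17), this proves (d) and completes the induction.

**The rate.** By (d),
$$
\gamma=\frac{m_1^+-m_1}{\xi-m_1}\le\frac{4Qq_k}\rho\le\frac25 .
$$
We also have $m_4^+\ge(1-\gamma)m_4$, and (c) gives $q_k\le3\sqrt{m_4}$. Therefore
$$
(m_4^+)^{-1/2}\le(1+\gamma)\,m_4^{-1/2}\le m_4^{-1/2}+12Q/\rho .
$$
So $m_4^{-1/2}=O(k)$, and Step 1 gives $1/q_k=O(k)$. The theorem follows from $g(y_k)\ge q_k^2/4$ and $\|s(w_{k+1})\|\ge m_2\ge q_k/3$. ∎
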